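# Oracle Equivalence and Maximisation Bias in Gaussian Process Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) Q-learning regresses Bellman targets as if the value function inside them were exact. We ask when this costs nothing, for a fixed Matérn kernel of smoothness $\nu\ge1/2$, a fixed horizon and any state–input dimension $d$. We assume that the optimal Q-function lies locally in the kernel's Hilbert space, that the data have a density bounded above and below around the regions of interest, and that the next state is noisy in at least one direction. We do not assume Bellman completeness.

For independent episodes, fixed variances and a quadratic maximum in the input, and under continuity conditions, the answer changes at $\nu=2$. For $\nu>2$ the posterior mean matches that of an oracle that knows the next optimal value function, up to a vanishing fraction of the posterior standard deviation. For $\nu<2$, at every time step but the last, it overestimates by order $\sqrt{\log n}$ standard deviations after $n$ episodes. We compute the constant, and the coverage of the credible intervals tends to zero.

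Building the targets from a second GP with inflated variances gives oracle equivalence for every $\nu\ge1/2$. This holds with ties between inputs, adaptively collected data and smooth variances estimated from the same data. If the design also settles and the variances are consistent, the standardised error is asymptotically normal with variance $2\nu/(2\nu+d)$, whatever the horizon.

## 1 Introduction

An automated laboratory that learns a controller from experiments must also know how far to trust it. This is a main reason to model the Q-function with a Gaussian process (GP), which returns an error bar with every estimate. The GP, however, never sees a measurement of the optimal Q-function. It sees Bellman targets, each of which contains the maximum of another estimate.

Bloor et al. (2026) split the error of a target into the noise of the reward, the noise of the next state and the error of the next estimate. Their Heteroscedastic Gaussian Process Q-learning (HGPQ) puts the first two into the Kalman gain and leaves out the third, which many targets share. Their error bound adds one term for each remaining time step, but their posterior variance contains none of the later terms. Both the gain and the error bars therefore rest on the shared error being small compared with the posterior standard deviation. We study this question by comparing the learner with an *oracle* that runs the same regression on targets built from the true optimal value function.

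Two effects decide the comparison. The error of the next estimate oscillates on a short length scale, so even a little process noise averages it away. Maximising over the input turns part of this oscillation into a positive bias, which no averaging removes. We make three contributions.

- **Threshold.** For independent episodes with fixed variances, HGPQ is equivalent to the oracle if the smoothness $\nu$ of the kernel exceeds the order $q$ at which the optimal Q-function falls away from its maximum. If $\nu<q$, the maximisation bias dominates, and we find its exact size (Theorem 3).
- **Method.** Inflating the variances of the GP that supplies the targets, but not of the GP that is reported, gives oracle equivalence with no condition on the maximum. The bound is uniform over a ball of Q-functions and allows adaptive data with bounded densities (Theorem 1).
- **Inference.** When the design and the variances converge, the standardised error has a normal limit that depends on later time steps only through the variance of one target. This gives confidence intervals with exact asymptotic coverage, even when inputs are tied (Theorem 2 and Corollary 1).

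All three results assume a fixed horizon, local realisability, two-sided coverage around the regions of interest and some process noise (Assumption 1).

**Related work.** Kernel value iteration and fitted Q-iteration have error and regret bounds under Bellman completeness (Yang et al., 2020; Haußmann et al., 2026; Hu and Simchi-Levi, 2026). Hu and Simchi-Levi combine a Sobolev norm with bounded state densities to average errors over states, and Lemma 4 uses similar ingredients. Limit laws are known for tabular Q-learning (Liu, 2026) and for the scalar optimal value (Luedtke and van der Laan, 2016; Lu et al., 2026). At the parametric rate, ties make Q-learning nonregular (Hirano and Porter, 2012; Laber et al., 2014). We know of no earlier limit law for a nonparametric estimate of the optimal Q-function with continuous inputs.

Maximisation bias was identified by Thrun and Schwartz (1993), and it motivates double Q-learning (van Hasselt, 2010) and target smoothing (Fujimoto et al., 2018). In ordinary regression, the local form of the posterior goes back to Silverman (1984), and Yang et al. (2017) show that credible intervals are conservative for smooth functions. Averaging a first-stage estimate underlies partial means (Newey, 1994) and oracle-efficient additive regression (Linton, 1997). There the first stage is smoothed less than the second, whereas the maximum leads us to smooth it more. Our decay estimate is related to that of Hangelbroek et al. (2010) and uses commutators in the manner of Combes and Thomas (1973).

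## 2 Problem setting and Matérn regression

**Finite-horizon MDPs.** At time step $t=0,\dots,T-1$ a pair $z=(x,u)$ of a state $x\in\mathbb R^{d_x}$ and an input $u\in\mathbb R^{d_u}$ produces a reward in $[0,1]$ with mean $\bar r_t(z)$, and a next state with law $P_t(\cdot\mid z)$. Let $d:=d_x+d_u$. The controller chooses inputs in a closed box $\mathcal U$ with sides of positive length, and experiments may also use inputs slightly outside it. With $V^*_T:=0$,

$$Q^*_t=\bar r_t+P_tV^*_{t+1},\qquad V^*_t(x)=\sup_{u\in\mathcal U}Q^*_t(x,u).$$

Episode $i\le n$ supplies the transitions $(z_{t,i},r_{t,i},x_{t+1,i})$, so the same episodes are used at every time step. The learner may discard a transition before seeing its outcome. Sums over $i$ run over the transitions that are kept.

**Matérn regression.** Fix $\nu\ge1/2$ and let $m:=\nu+d/2$. The reproducing kernel Hilbert space (RKHS) of a Matérn kernel $\kappa$ of smoothness $\nu$ is the Sobolev space $H^m(\mathbb R^d)$, with inner product

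$$\langle f,g\rangle_\kappa=(2\pi)^{-d}\int a(\omega)\hat f(\omega)\overline{\hat g(\omega)}\,d\omega,\qquad a(\omega)=a_0(1+|L\omega|^2)^m .$$

The signal variance and the lengthscales determine $a_0>0$ and the invertible diagonal matrix $L$. Let $K$ be the kernel matrix of the data, $\boldsymbol\kappa(z):=(\kappa(z_i,z))_i$, and $\Lambda$ the diagonal matrix of noise variances. The posterior mean for observations $y$ and the posterior variance are

$$S[y](z)=\sum_iw_i(z)y_i,\qquad \sigma^2(z)=\kappa(z,z)-\boldsymbol\kappa(z)^\top w(z),\qquad w(z):=(K+\Lambda)^{-1}\boldsymbol\kappa(z).$$

For a function $f$ we write $S[f]$ for $S[(f(z_i))_i]$.

## 3 Gaussian process Q-learning with two variance levels

### 3.1 Bellman targets and the oracle

Each target of time step $t$ has a variance $\lambda_{t,i}=\hat\lambda_t(z_{t,i})$. For $\zeta\in[0,1)$ define two length scales,

$$h:=n^{-1/(2\nu+d)},\qquad \ell:=n^{-(1-\zeta)/(2\nu+d)} .$$

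Let $S^h_t$ be the posterior mean with variances $\lambda_{t,i}$, and let $\sigma_t$ be its posterior standard deviation. Let $S^\ell_t$ be the posterior mean with variances $n^\zeta\lambda_{t,i}$. Lemma 2 shows that the two means average the data over distances $h$ and $\ell$.

The oracle knows $V^*_{t+1}$ and computes

$$\mu^\circ_t:=S^h_t[y^\circ_t],\qquad y^\circ_{t,i}:=r_{t,i}+V^*_{t+1}(x_{t+1,i})=Q^*_t(z_{t,i})+\eta_{t,i}.$$

The noise $\eta_{t,i}$ is centred given the past and is bounded by $T$. We write $v_t(z)$ for its variance at the pair $z$. The oracle therefore solves an ordinary regression problem.

### 3.2 Algorithm

> **Algorithm 1: GP Q-learning with two variance levels**
>
> Set $V_T:=0$. For $t=T-1,\dots,0$:
> 1. Form the targets $y_{t,i}:=r_{t,i}+V_{t+1}(x_{t+1,i})$.
> 2. Report the mean $\mu_t:=S^h_t[y_t]$ and the standard deviation $\sigma_t$.
> 3. Let $V_t(x)$ be $\max_{u\in\mathcal U}S^\ell_t[y_t](x,u)$, clipped to $[0,T-t]$.

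With $\zeta=0$ this is the backward pass of HGPQ for a fixed kernel and given variances. Bloor et al. also analyse the factor $n^\zeta$, applied to the single GP of each time step. Algorithm 1 applies it only to the GP that is maximised.

### 3.3 Estimating the variances

The following estimate is enough for inference. Run Algorithm 1 once with a constant variance. On each cube of a grid of side $1/\log n$, take the sample variance of the targets and clip it to a fixed interval $[\lambda_-,\lambda_+]$, using $\lambda_+$ for cubes with fewer than two targets. Let $\hat\lambda_t$ be the convolution of this step function with a smooth, compactly supported probability density rescaled to width $1/\log n$. Then run Algorithm 1 again on the same data.

## 4 Limits in function space

The results hold on regions $\mathcal Z_t=\mathcal X_t\times\mathcal U$. Appendix A.1 states the assumptions in full. Assumption 1 requires the following on a neighbourhood of each region:

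- $Q^*_t$ agrees with a function in a ball of the RKHS.
- The visited pairs have a density bounded above and below, given the earlier episodes.
- The next state lies in $\mathcal X_{t+1}$ and falls in any ball of radius $r$ with probability $O(r^\vartheta)$, for some $\vartheta\in(0,1)$. A bounded density along one direction is enough.
- The variance function is bounded above and below and is smooth on the scale $\ell$. It may depend on all of the data.

**Theorem 1 (Oracle equivalence).** *Let Assumption 1 hold and let $0<\zeta<\vartheta/(2\nu+\vartheta)$. There are constants $C$ and $n_0$, depending only on the kernel, $T$, $\zeta$ and the constants and regions of Assumption 1, with the following property. For $n\ge n_0$, with probability at least $1-n^{-2}$, for all $t$ and all $z\in\mathcal Z_t$, we have $C^{-1}h^\nu\le\sigma_t(z)\le Ch^\nu$ and*

$$\frac{|\mu_t(z)-\mu^\circ_t(z)|}{\sigma_t(z)}\le C\Big(n^{-\frac{\zeta d}{2(2\nu+d)}}\sqrt{\log n}+n^{-\frac{\vartheta-\zeta(2\nu+\vartheta)}{2(2\nu+d)}}\Big).$$

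The scale $h^\nu=n^{-\nu/(2\nu+d)}$ is the minimax rate for one function value in regression over an RKHS ball (Donoho and Low, 1992). Not knowing $V^*_{t+1}$ therefore costs a term of smaller order than the unavoidable error, uniformly over the ball. The errors of later time steps enter only that term, whose constant may grow exponentially with $T$.

A limit law needs the experiment to settle. Assumption 2 requires that the average density of the visited pairs converge to a continuous function $p_t$, that $\hat\lambda_t$ converge to a continuous function $\lambda_t$, and that $v_t$ be continuous and positive.

**Theorem 2 (Limit law).** *Let Assumptions 1 and 2 hold and let $\zeta$ be as in Theorem 1. For every $t$ and $z\in\mathcal Z_t$,*

$$\frac{\mu_t(z)-Q^*_t(z)}{\sigma_t(z)}\ \xrightarrow{\ d\ }\ \mathcal N\Big(0,\ \frac{2\nu}{2\nu+d}\,\frac{v_t(z)}{\lambda_t(z)}\Big). \tag{1}$$

*The convergence holds jointly for finitely many distinct $(t,z)$, with independent limits.*

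If $\lambda_t=v_t$, credible intervals exceed their nominal coverage in the limit. With a single noise level $\lambda$, they fall short exactly where $v_t(z)>\lambda(2\nu+d)/(2\nu)$. Neither statement depends on whether the optimal input is unique.

**Corollary 1 (Exact coverage).** *Let Assumption 1(i)–(iv) hold, let the densities converge as in Assumption 2, and let each $v_t$ be continuous with values in $[\lambda_-,\lambda_+]$, where $\lambda_->0$. Take $\zeta$ as in Theorem 1 and the variances of Section 3.3. Then for $z\in\mathcal Z_t$ and $c>0$ the interval $\mu_t(z)\pm c\sqrt{2\nu/(2\nu+d)}\,\sigma_t(z)$ contains $Q^*_t(z)$ with probability tending to $\mathbb P(|\mathcal N(0,1)|\le c)$.*

We now turn to HGPQ itself. Assumption 3 requires independent episodes from a fixed policy, fixed variances, weakly continuous transitions, and a maximum of order $q$,

$$V^*_t(x)-Q^*_t(x,u)\asymp|u-u^*_t(x)|^q .$$

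A nondegenerate interior maximum has $q=2$, as in the quadratic growth condition with which Bloor et al. derive their variances. A maximum at a vertex of $\mathcal U$ with nonzero slopes has $q=1$. Define

$$s_t(z)^2:=\frac{\nu}{m}\,\frac{v_t(z)}{\lambda_t(z)}\,c_\kappa\Big(\frac{\lambda_t(z)}{p_t(z)}\Big)^{\nu/m},\qquad c_\kappa:=(2\pi)^{-d}\int\frac{d\omega}{a_0|L\omega|^{2m}+1}.$$

Then $h^\nu s_t(z)$ is the asymptotic standard deviation of the oracle.

**Theorem 3 (Threshold for HGPQ).** *Let $\zeta=0$ and let Assumptions 1, 2 and 3 hold.*

*(a) If $\nu>q$, then $\sup_{\mathcal Z_t}|\mu_t-\mu^\circ_t|/\sigma_t\to0$ almost surely for every $t$, and the conclusions of Theorem 2 hold.*

*(b) If $\nu<q$, then almost surely, uniformly on $\mathcal Z_t$,*

$$\frac{\mu_t(z)-\mu^\circ_t(z)}{h^\nu\sqrt{\log n}}\to\beta_t(z):=\gamma\sum_{j=t+1}^{T-1}\mathbb E^*\big[s_j(z_j)\mid z_t=z\big],\qquad \gamma:=\sqrt{\frac{2d_u(1-\nu/q)}{2\nu+d}},$$

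*where $\mathbb E^*$ follows the optimal policy after time step $t$. For $t\le T-2$, $z\in\mathcal Z_t$ and every fixed $c$, the probability that $\mu_t(z)\pm c\,\sigma_t(z)$ contains $Q^*_t(z)$ tends to zero.*

The threshold compares two lengths. Inputs within distance $h^{\nu/q}$ of the optimum are tied up to the noise, and the noise decorrelates over distance $h$. If $\nu>q$, the tied inputs all see the same noise and the maximum selects nothing. If $\nu<q$, it selects the largest of about $h^{-d_u(1-\nu/q)}$ nearly independent errors, at every remaining time step. Appendix A contains the proofs.

## 5 Example

Let the state and the input be scalar, with $x_0\sim\mathcal N(0,1)$ and with increments $x_{t+1}-x_t$ uniform on $[-1,1]$. Let $\mathcal U=[-1,1]$, draw the experimental inputs uniformly from $[-2,2]$, and let the reward be Bernoulli with mean $3/4-u^2/8$. Then $Q^*_t=3(T-t)/4-u^2/8$. All three assumptions hold with $\mathcal X_t=[-2t-1,2t+1]$, $q=2$ and $\lambda_t=v_t$. Bellman completeness fails, because the backup of a step function has kinks.

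With the Matérn-5/2 kernel, HGPQ is equivalent to the oracle, and its 95% credible intervals have limiting coverage of about 98%. With the Matérn-3/2 or Matérn-1/2 kernel, the coverage tends to zero at every time step but the last, with $\gamma^2=1/10$ and $\gamma^2=1/2$ respectively. If the mean reward is $3/4-u^4/32$, the Matérn-5/2 kernel fails as well. The intervals of Corollary 1 have exact limiting coverage in all of these cases.

## 6 Conclusion

Under our assumptions, what survives of the shared error in HGPQ is the bias of the maximum. At a quadratic maximum, the Matérn-5/2 kernel is just smooth enough to make this bias negligible. A second GP with inflated variances removes it for every $\nu\ge1/2$ and every shape of the maximum.

The results concern many episodes at a fixed horizon and a fixed kernel. They need an upper bound on the design density and data slightly beyond the regions, neither of which Bloor et al. require. We have not shown that their leave-one-out variance estimate satisfies our conditions. Theorem 3 leaves open the case $\nu=q$ and the case of adaptive data.

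## Appendix A. Proofs

We first show that the posterior mean is a local average with absolutely summable weights. We then show that process noise averages away any error whose posterior norm is bounded, which gives Theorem 1. Next we identify the limit of the weights, which gives Theorem 2. Finally we compute the bias of the maximum, which gives Theorem 3.

### A.1 Assumptions

Let $\mathcal F_i$ be generated by everything observed or sampled in the first $i$ episodes. Let $\mathcal G_{t,i}$ be generated by $\mathcal F_{i-1}$ and by episode $i$ up to $z_{t,i}$ and the decision to keep its transition. Fix compact sets $\mathcal X_t$ and a margin $r_0>0$. Let $O_t$ be the open $r_0$-neighbourhood of $\mathcal Z_t=\mathcal X_t\times\mathcal U$, on which the MDP is assumed to be defined.

**Assumption 1.** There are finite constants $B$, $C_P$, $C_\lambda$, $0<\rho_-\le\rho_+$, $0<\lambda_-\le\lambda_+$ and $\vartheta\in(0,1)$ such that the following hold for all $t$, $i$ and $n$.

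1. (i) *Markov property.* Given $\mathcal G_{t,i}$, the outcome $(r_{t,i},x_{t+1,i})$ has the law that the MDP assigns to $z_{t,i}$.
2. (ii) *Realisability.* $Q^*_t=f_t$ on $O_t$ for some $f_t$ with $\|f_t\|_\kappa\le B$.
3. (iii) *Coverage.* Given $\mathcal F_{i-1}$, the probability that the transition is kept and that $z_{t,i}$ lies in a Borel set $E\subseteq O_t$ is $\int_Ep_{t,i}$, where $\rho_-\le p_{t,i}\le\rho_+$.
4. (iv) *Closure and process noise.* For $t\le T-2$ and $z\in O_t$, we have $P_t(\mathcal X_{t+1}\mid z)=1$, and $P_t(\cdot\mid z)$ gives every ball of radius $r$ mass at most $C_Pr^\vartheta$.
5. (v) *Variances.* The function $\hat\lambda_t$, which may depend on all $n$ episodes, takes values in $[\lambda_-,\lambda_+]$. On $O_t$ it satisfies $|\partial^\alpha\hat\lambda_t|\le C_\lambda\ell^{-|\alpha|}$ for $|\alpha|\le\lceil m\rceil$.

Inputs drawn by Thompson sampling need not have a bounded density. Condition (iii) can still be met by keeping only the transitions whose inputs were drawn uniformly from a slightly enlarged box, provided that the conditional density of the state is bounded above and below.

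**Assumption 2.** There are deterministic continuous functions $p_t$ and $\lambda_t$ such that, almost surely, $n^{-1}\sum_{i=1}^np_{t,i}\to p_t$ and $\hat\lambda_t\to\lambda_t$ locally uniformly on $O_t$. The first sum runs over all episodes. The function $v_t$ is continuous and positive on $O_t$.

**Assumption 3.** The episodes are independent and identically distributed under a fixed Markov policy, and all transitions are kept. The variance function $\hat\lambda_t=\lambda_t$ is deterministic, and $z\mapsto P_t(\cdot\mid z)$ is weakly continuous on $O_t$. There are $q\ge1$ and $0<c_1\le c_2$ such that, for $1\le t\le T-1$ and $x\in\mathcal X_t$, some $u^*_t(x)\in\mathcal U$ satisfies

$$c_1|u-u^*_t(x)|^q\le V^*_t(x)-Q^*_t(x,u)\le c_2|u-u^*_t(x)|^q\qquad\text{for all }u\in\mathcal U .$$

The maximiser $u^*_t(x)$ is then unique, and it is continuous in $x$ because $Q^*_t$ is continuous on $\mathcal Z_t$.

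### A.2 Locality of the posterior

**Conventions.** We take $n$ large and drop the time index where possible. The symbol $\lesssim$ hides constants of the kind allowed in Theorem 1, and in Appendix A.5 also constants from Assumptions 2 and 3. The letter $b$ stands for $h$ or $\ell$. The variances of $S^b$ are then $\Lambda_{ii}=nb^{2m}\lambda_i$. Note that $nh^d=h^{-2\nu}$.

**The posterior norm.** Following Bloor et al., let $\langle f,g\rangle_\Lambda:=\langle f,g\rangle_\kappa+\sum_if(z_i)g(z_i)/\Lambda_{ii}$. Let $k_z:=\kappa(\cdot,z)-\sum_iw_i(z)\kappa(\cdot,z_i)$ be the posterior covariance with $z$. The definition of $w(z)$ and the reproducing property give

$$w_i(z)=k_z(z_i)/\Lambda_{ii},\qquad \langle k_z,f\rangle_\kappa=f(z)-S[f](z),\qquad \langle k_z,f\rangle_\Lambda=f(z),\qquad \|k_z\|_\Lambda=\sigma(z). \tag{2}$$

The normal equations $\langle S[y],g\rangle_\Lambda=\sum_iy_ig(z_i)/\Lambda_{ii}$ and the Cauchy–Schwarz inequality give

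$$\|S[y]\|_\Lambda\le\|\Lambda^{-1/2}y\|_2,\qquad \|f-S[f]\|_\Lambda\le\|f\|_\kappa. \tag{3}$$

**The scaled norm.** Let $\|F\|_b^2:=\|F\|_\kappa^2+b^{-2m}\|F\|_{L^2}^2$. Comparing Fourier multipliers gives

$$\|F\|_{H^{m-j}}\lesssim b^j\|F\|_b\quad(0\le j\le m),\qquad \|F(z+b\,\cdot)\|_{H^m}\lesssim b^\nu\|F\|_b. \tag{4}$$

Since $\nu>1/4$, the space $H^m$ embeds in the Hölder space $C^{1/4}$, on a unit cube and on $\mathbb R^d$. The squared $H^m$ norms over the cubes of the unit grid sum to at most a constant times the squared global norm. Write $[F]_Q$ for the Hölder seminorm on $Q$. After rescaling, for the cubes $Q$ of the grid of side $b$,

$$\sum_Q\Big(\sup_Q|F|+b^{1/4}[F]_Q\Big)^2\lesssim b^{2\nu}\|F\|_b^2,\qquad |F(z)-F(z')|\lesssim b^\nu\Big(\frac{|z-z'|}b\Big)^{1/4}\|F\|_b. \tag{5}$$

**The design event.** Let $\mathcal E$ be the event that the following hold for all $t$ and both values of $b$.

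- (E1) Every cube $Q\subset O_t$ of the grid of side $b/\lceil\log n\rceil$ contains $(1\pm1/\log n)\sum_{i=1}^n\int_Qp_{t,i}$ visited pairs.
- (E2) For $t\le T-2$, every grid cube $Q\subset O_t$ of side $b$ and every grid cube $E\subset\mathbb R^{d_x}$ of side $\ell$, the number of $i$ with $z_{t,i}\in Q$ and $x_{t+1,i}\in E$ is $\lesssim nb^d\ell^\vartheta$.

Only polynomially many cubes matter. Both $nb^d/\lceil\log n\rceil^d$ and $nb^d\ell^\vartheta\ge h^{\vartheta-2\nu}$ grow polynomially in $n$. The martingale Bernstein inequality (Freedman, 1975) and a union bound therefore give $\mathbb P(\mathcal E)\ge1-n^{-3}$. In particular, $\mathcal E$ holds for all large $n$ almost surely.

**Lemma 1 (Coverage).** *On $\mathcal E$, every $F\in H^m$ supported within distance $r_0/2$ of $\mathcal Z_t$ satisfies $\|F\|_b\lesssim\|F\|_\Lambda$. Hence, for a fixed smooth $\varphi$ with such support, $\|\varphi g\|_b\lesssim\|\varphi g\|_\Lambda\lesssim\|g\|_\Lambda$ for all $g\in H^m$.*

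Lemma 1 lets us apply (4) and (5) to functions that are controlled in the posterior norm.

*Proof.* On each small cube of (E1), bound $F^2$ by twice its average over the visited pairs plus twice the squared oscillation of $F$. Integrate, sum over the cubes and use (5). This gives

$$\|F\|_{L^2}^2\lesssim\frac1n\sum_iF(z_i)^2+\frac{b^{d+2\nu}}{\sqrt{\log n}}\|F\|_b^2\lesssim b^{2m}\Big(\|F\|_\Lambda^2+\frac{\|F\|_b^2}{\sqrt{\log n}}\Big).$$

The last term is absorbed for large $n$. Multiplication by $\varphi$ is bounded on $H^m$ and on the data term, which gives the second claim. ∎

Let $W^{s,j}$ be the Hilbert space with squared norm $\sum_{|\alpha|\le j}\|y^\alpha F\|_{H^s}^2$. For $s>d/2$ we have $|F(y)|\lesssim(1+|y|)^{-j}\|F\|_{W^{s,j}}$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals one near the origin and vanishes outside the ball of radius $r_0/4$. Write $\chi_z:=\chi(\cdot-z)$ and define

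$$\Psi_{n,z}(y):=b^{-2\nu}(\chi_zk_z)(z+by),\qquad \tilde w_i(z):=\chi_z(z_i)w_i(z)=\frac{\Psi_{n,z}((z_i-z)/b)}{nb^d\lambda_i}.$$

The local weights $\tilde w_i(z)$ vanish unless $z_i\in O_t$.

**Lemma 2 (Locality).** *On $\mathcal E$, for all $z\in\mathcal Z_t$ and all variances $\lambda_i\in[\lambda_-,\lambda_+]$,*

*(a) $\sigma(z)\asymp b^\nu$ and $\|k_z\|_{L^2}\lesssim b^{m+\nu}$;*

*(b) $\|\Psi_{n,z}\|_{W^{m,d+1}}\lesssim1$;*

*(c) $\|(1-\chi_z)k_z\|_\Lambda\lesssim b^{2m}$.*

*Consequently,*

$$|\tilde w_i(z)|\lesssim\frac{(1+|z_i-z|/b)^{-d-1}}{nb^d},\qquad \sum_i|\tilde w_i(z)|\lesssim1,\qquad \sum_i|w_i(z)-\tilde w_i(z)|\lesssim b^m. \tag{6}$$

Lemma 2 replaces Bellman completeness. It bounds the effect of any bounded change of the targets, however rough the change is and however it depends on the data.

*Proof.* Write $k:=k_z$.

*Size of $\sigma$.* By (2), $\sigma(z)=\sup\{g(z):\|g\|_\Lambda\le1\}$. Lemma 1 and (5), applied to $\chi_zg$, give $\sigma(z)\lesssim b^\nu$. By (E1), a smooth bump of height one and width $b$ at $z$ has posterior norm $\lesssim b^{-\nu}$, which gives the reverse inequality.

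*Commutator.* Let $A$ and $A_\alpha$ be the Fourier multipliers with symbols $a$ and $\partial^\alpha a$, and let $J:=\lceil2m\rceil$. Let $\varphi$ be smooth and supported within $r_0/4$ of $z$. The Fourier transform of $\varphi Ak$ is $(2\pi)^{-d}\int\hat\varphi(\omega')a(\omega-\omega')\hat k(\omega-\omega')\,d\omega'$. Expand $a(\omega-\omega')$ about $\omega$ up to degree $J-1$. The derivatives of $a$ of order $J$ are bounded, so the remainder is $\lesssim|\omega'|^J$. By Young's inequality, there are constants $c_\alpha$ with

$$\varphi Ak=A(\varphi k)+\sum_{1\le|\alpha|<J}c_\alpha A_\alpha(k\,\partial^\alpha\varphi)+R,\qquad \|R\|_{L^2}\lesssim\|k\|_{L^2}.$$

Suppose that $\varphi(z)=0$, so that $\langle k,\varphi^2k\rangle_\Lambda=0$ by (2). The data terms of $\langle k,\varphi^2k\rangle_\Lambda$ and $\|\varphi k\|_\Lambda^2$ agree. Pairing the expansion with $\varphi k$, and using $|\partial^\alpha a(\omega)|\lesssim(1+|\omega|)^{2m-|\alpha|}$, gives

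$$\|\varphi k\|_\Lambda^2\lesssim\sum_{1\le|\alpha|<J}\|k\,\partial^\alpha\varphi\|_{H^{m-|\alpha|/2}}\|\varphi k\|_{H^{m-|\alpha|/2}}+\|k\|_{L^2}\|\varphi k\|_{L^2}.$$

Here $|\alpha|/2<m$, so (4) and Lemma 1 give

$$\|\varphi k\|_\Lambda\lesssim\sum_{1\le|\alpha|<J}b^{|\alpha|}\|k\,\partial^\alpha\varphi\|_\Lambda+b^m\|k\|_{L^2}.$$

It follows that, if all derivatives of $\varphi$ of order less than $j$ vanish at $z$,

$$\|\varphi k\|_\Lambda\lesssim b^{\nu+j}+b^m\|k\|_{L^2}. \tag{7}$$

Indeed, the case $j=0$ follows from Lemma 1. For $j\ge1$, apply the previous display and the induction hypothesis to $\partial^\alpha\varphi$, which satisfies the condition with $\max\{j-|\alpha|,0\}$ in place of $j$. We use only translates of finitely many functions $\varphi$, so the constants do not depend on $z$.

*Far part.* Let $g:=(1-\chi_z)k$. Let $\chi'$ be a second cutoff that equals one near $z$ and is supported in the interior of $\{\chi_z=1\}$. Since $\langle k,g\rangle_\Lambda=g(z)=0$,

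$$\|g\|_\Lambda^2=-\langle(\chi_z-\chi')k,g\rangle_\Lambda-\langle\chi'k,g\rangle_\kappa .$$

The supports of $\chi'k$ and $g$ are a fixed distance apart. Away from the origin, the convolution kernel of $A$ is smooth and rapidly decreasing (Stein, 1993, Chapter VI). The last term is therefore $\lesssim\|\chi_zk\|_{L^1}\|g\|_{L^2}$. Applying (7) with $j=J$ to the first term gives

$$\|g\|_\Lambda\lesssim b^{\nu+2m}+b^m\|k\|_{L^2}+\|\chi_zk\|_{L^1}. \tag{8}$$

*Two passes.* We have $\|k\|_{L^2}\lesssim\|k\|_\Lambda\lesssim b^\nu$, and Lemma 1 gives $\|\chi_zk\|_{L^1}\lesssim\|\chi_zk\|_{L^2}\lesssim b^{m+\nu}$. So (8) gives $\|g\|_{L^2}\lesssim\|g\|_\Lambda\lesssim b^{m+\nu}$, which completes (a).

The last term of (7) is now $\lesssim b^{\nu+2m}$. Take $\varphi=(\cdot-z)^\alpha\chi_z$ with $|\alpha|\le d+1\le2m$. Then $\|\varphi k\|_b\lesssim b^{\nu+|\alpha|}$, and (4) gives (b). By (b), $\|\chi_zk\|_{L^1}\lesssim b^{2\nu+d}=b^{2m}$, and (8) gives (c).

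The first bound of (6) follows from (b), and the second from the first and (E1). The third sum is at most $(\sum_i1/\Lambda_{ii})^{1/2}\|g\|_\Lambda\lesssim b^{-m}b^{2m}$. ∎

### A.3 Oracle equivalence

Fix $s\in(d/2,m)$ and let $W:=W^{s,d}$. Bounded subsets of $W^{m,d+1}$ are relatively compact in $W$. This follows from Rellich's theorem and interpolation, since the extra weight controls the tails in $L^2$.

**Lemma 3 (Noise).** *Let $\eta_i$ be $\mathcal F_i$-measurable, bounded by a constant and centred given $\mathcal G_{t,i}$. For a deterministic point $z_0$ let*

$$M_{z_0}(F):=(nb^d)^{-1/2}\sum_{i:\,z_i\in O_t}\eta_iF\big((z_i-z_0)/b\big),\qquad F\in W .$$

*Then $\mathbb E\|M_{z_0}\|_{W^*}^2\lesssim1$. On $\mathcal E$, outside an event of probability $n^{-3}$, every variance function allowed by Assumption 1(v) gives*

$$\sup_{\mathcal Z_t}|S^b[\eta]|\lesssim\sqrt{\frac{\log n}{nb^d}}+b^m .$$

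Lemma 3 is uniform over a fixed ball of weight profiles, so the weights may depend on the noise.

*Proof.* The functional $M_{z_0}$ is the final value of a martingale in the Hilbert space $W^*$. Its $i$-th increment has norm $\lesssim(nb^d)^{-1/2}(1+|z_i-z_0|/b)^{-d}$. By Assumption 1(iii), the conditional second moments of the increments sum to at most a constant, which proves the first claim.

If a martingale in a separable Hilbert space has increments bounded by $\delta$ and conditional second moments summing to at most $v$, its norm exceeds $r$ with probability at most $2\exp(-r^2/(2v+2\delta r/3))$ (Pinelis, 1994, Theorem 3.4). Hence, with the stated probability, $\|M_{z_0}\|_{W^*}\lesssim\sqrt{\log n}$ at all points of a deterministic $b$-net of $\mathcal Z_t$ of polynomial size.

For $z\in\mathcal Z_t$, the function $F_{n,z}:=\Psi_{n,z}/\hat\lambda_t(z+b\,\cdot)$ is bounded in $W^{m,d+1}$, by Lemma 2(b), Assumption 1(v) and $b\le\ell$. We have $\sum_i\tilde w_i(z)\eta_i=(nb^d)^{-1/2}M_z(F_{n,z})$. Replacing $z$ by the nearest point of the net translates $F_{n,z}$ by at most one, which changes its norm by a bounded factor. By (6), the remaining weights contribute $O(b^m)$. ∎

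**Lemma 4 (Averaging by process noise).** *Let $t\le T-2$. Let $\tilde w_i$ be the local weights of $S^b_t$, and let $\|\cdot\|_\Lambda$ be the posterior norm of $S^\ell_{t+1}$. On $\mathcal E$, for all $z\in\mathcal Z_t$ and $g\in H^m$,*

$$\sum_i|\tilde w_i(z)|\max_{u\in\mathcal U}|g(x_{t+1,i},u)|\lesssim\ell^{\nu+\vartheta/2}\|g\|_\Lambda .$$

Lemma 4 gains the factor $\ell^{\vartheta/2}$ over the pointwise bound $\ell^\nu\|g\|_\Lambda$. The function $g$ can come close to that bound on only a few cubes, and the next state rarely falls in them.

*Proof.* The next states in the sum lie in $\mathcal X_{t+1}$. For each grid cube $E\subset\mathbb R^{d_x}$ of side $\ell$ that meets $\mathcal X_{t+1}$, let

$$\pi_E:=\sum_i|\tilde w_i(z)|\,\mathbf 1\{x_{t+1,i}\in E\},\qquad G_E:=\sup_{(E\cap\mathcal X_{t+1})\times\mathcal U}|g| .$$

By (6) and (E2), $\pi_E\lesssim\ell^\vartheta$ and $\sum_E\pi_E\lesssim1$, so $\sum_E\pi_E^2\lesssim\ell^\vartheta$. By (5) and Lemma 1, with a cutoff equal to one on $\mathcal Z_{t+1}$, we have $\sum_EG_E^2\lesssim\ell^{2\nu}\|g\|_\Lambda^2$. The Cauchy–Schwarz inequality gives the claim. ∎

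**Proof of Theorem 1.** Work on $\mathcal E$ and on the events of Lemma 3 for the oracle noise, which together have probability at least $1-n^{-2}$. The bounds on $\sigma_t$ are Lemma 2(a). Let

$$e_n:=\ell^{\nu+\vartheta/2}+\sqrt{\frac{\log n}{n\ell^d}},\qquad D^b_t:=\sup_{\mathcal Z_t}\big|S^b_t[y_t-y^\circ_t]\big| .$$

Then $\ell^m\le e_n$ and $D^b_{T-1}=0$. Let $t\le T-2$ and $g:=f_{t+1}-S^\ell_{t+1}[f_{t+1}]$, so that $\|g\|_\Lambda\le B$ by (3). On $\mathcal Z_{t+1}$,

$$S^\ell_{t+1}[y^\circ_{t+1}]-Q^*_{t+1}=-g+S^\ell_{t+1}[\eta_{t+1}]+S^\ell_{t+1}[Q^*_{t+1}-f_{t+1}].$$

The second term is $O(e_n)$ by Lemma 3. The third is $O(\ell^m)$ by (6), because $Q^*_{t+1}-f_{t+1}$ is bounded and vanishes on $O_{t+1}$. Maximising and clipping do not increase errors, so for $x\in\mathcal X_{t+1}$,

$$|V_{t+1}(x)-V^*_{t+1}(x)|\le\max_{u\in\mathcal U}|g(x,u)|+O(e_n)+D^\ell_{t+1}. \tag{9}$$

Elsewhere the difference is at most $T$. By (6) and Lemma 4, $D^b_t\lesssim e_n+D^\ell_{t+1}$ for both values of $b$. Backward induction gives $D^h_t\lesssim e_n$, and dividing by $h^\nu$ gives the stated bound. ∎

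**Deterministic dynamics.** Suppose that each $f_t$ is bounded in the slightly smaller space $H^{m+\vartheta/2}$. Then (2), (4) and Lemma 2(a) give $|g(z)|\lesssim\|k_z\|_{H^{m-\vartheta/2}}\lesssim\ell^{\nu+\vartheta/2}$ directly. In that case the proof needs neither (E2) nor Lemma 4, and Theorems 1 and 2 hold without process noise.

### A.4 The limit law

From now on $b=h$. Let $\tau:=p_t/\lambda_t$, and let $\Psi_z$ be the function with Fourier transform $(a_0|L\omega|^{2m}+\tau(z))^{-1}$. A change of variables gives the first identity below. Differentiating it in $\tau$ and using Plancherel's theorem gives the second:

$$\Psi_z(0)=c_\kappa\tau(z)^{-\nu/m},\qquad \tau(z)\int\Psi_z^2=\frac\nu m\Psi_z(0). \tag{10}$$

**Lemma 5 (Scaling limit).** *Let Assumptions 1 and 2 hold. Almost surely, $\Psi_{n,z_n}\to\Psi_z$ in $W$ for every sequence of evaluation points $z_n\to z$ in $\mathcal Z_t$. Moreover, uniformly on $\mathcal Z_t$,*

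$$\frac{\sigma_t^2}{h^{2\nu}}\to c_\kappa\tau^{-\nu/m},\qquad \sum_iw_i\to1,\qquad \frac{\sum_iw_i^2\,v_t(z_{t,i})}{h^{2\nu}}\to s_t^2,\qquad \frac{S^h_t[Q^*_t]-Q^*_t}{h^\nu}\to0 .$$

Lemma 5 supplies the constants of Theorems 2 and 3, and it shows that the smoothing bias of the oracle is negligible.

*Proof.* Fix an outcome on which $\mathcal E$ holds for all large $n$ and the limits of Assumption 2 hold. By (E1), for every continuous and compactly supported $F$,

$$\frac1{nh^d}\sum_iF\big((z_{t,i}-z_n)/h\big)\to p_t(z)\int F. \tag{11}$$

By Lemma 2(b), every subsequence of $\Psi_{n,z_n}$ has a further subsequence that converges in $W$, and hence uniformly, to some $\Psi$. Let $G$ be smooth and compactly supported, and put $g:=G((\cdot-z_n)/h)$, so that $\|g\|_\Lambda\lesssim h^{-\nu}$. By (2), $\langle k_{z_n},g\rangle_\Lambda=G(0)$. By Lemma 2(c), the far part of $k_{z_n}$ contributes $O(h^{2m-\nu})$. Rescaling the rest gives

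$$G(0)+o(1)=(2\pi)^{-d}\int a_0(h^2+|L\omega|^2)^m\,\hat\Psi_{n,z_n}\overline{\hat G}\,d\omega+\frac1{nh^d}\sum_i\frac{(\Psi_{n,z_n}G)((z_{t,i}-z_n)/h)}{\lambda_{t,i}} .$$

Passing to the limit with (11) gives $(a_0|L\omega|^{2m}+\tau(z))\hat\Psi=1$. So $\Psi=\Psi_z$, and the whole sequence converges.

We have $\sigma_t^2(z_n)=h^{2\nu}\Psi_{n,z_n}(0)$ and $\int\Psi_z=1/\tau(z)$. The first three limits therefore hold along $z_n$ by (10) and (11), with the tails controlled by (6) and (E1). The limits are continuous and the sequence $z_n$ was arbitrary, so the convergence is uniform.

For the last limit, (6) lets us replace $Q^*_t$ by $f_t$ at a cost $O(h^m)$. For every smooth and compactly supported $f'$, (2) and Lemma 2(a) give

$$|\langle k_z,f_t\rangle_\kappa|\lesssim h^\nu\|f_t-f'\|_\kappa+h^{m+\nu}\|Af'\|_{L^2}.$$

Such $f'$ are dense in $H^m$, which proves the claim. ∎

**Proof of Theorem 2.** We prove (1) for the oracle, for any $\zeta\in[0,1)$. Theorem 1 then transfers it to $\mu_t$. By Lemma 5 and (6),

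$$h^{-\nu}\big(\mu^\circ_t(z)-Q^*_t(z)\big)=M_z(F_{n,z})+o(1),$$

with $F_{n,z}$ as in the proof of Lemma 3. These functions are bounded in $W^{m,d+1}$ and converge pointwise to $\Psi_z/\lambda_t(z)$, so they converge in $W$. Since $\|M_z\|_{W^*}$ is bounded in probability, we may replace $F_{n,z}$ by this deterministic limit.

The variable $M_z(\Psi_z)/\lambda_t(z)$ is a sum of martingale differences of size $O(h^\nu)$. By Assumption 2 and dominated convergence, their conditional variances sum in the limit to

$$\frac{p_t(z)v_t(z)}{\lambda_t(z)^2}\int\Psi_z^2=s_t(z)^2 .$$

The conditional covariances between different time steps vanish by the Markov property. Those between different pairs at one time step tend to zero by the decay of $\Psi_z$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), applied to linear combinations, gives independent $\mathcal N(0,s_t(z)^2)$ limits. Dividing by the limit of $\sigma_t(z)/h^\nu$ gives (1). ∎

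**Proof of Corollary 1.** The estimate of Section 3.3 satisfies Assumption 1(v), because $1/\log n\ge\ell$ for large $n$. In the first run, (9) and $\sup_{\mathcal Z_{t+1}}|g|\lesssim\ell^\nu$ show that $V_{t+1}\to V^*_{t+1}$ uniformly on $\mathcal X_{t+1}$ almost surely. Its targets in $O_t$ therefore differ from those of the oracle by $o(1)$.

By Azuma's inequality, almost surely for large $n$, each cube of side $1/\log n$ inside $O_t$ holds $\gtrsim n/\log^dn$ pairs, and its averages of $\eta_{t,i}$ and $\eta_{t,i}^2-v_t(z_{t,i})$ tend to zero uniformly over the cubes. Since $Q^*_t$ and $v_t$ are continuous, $\hat\lambda_t\to v_t$ locally uniformly. Theorem 2 now applies with $\lambda_t=v_t$. ∎

### A.5 Maximisation bias

Let $\zeta=0$, so that $\ell=h$, and let all three assumptions hold. Put $\varepsilon_n:=h^\nu\sqrt{\log n}$ and fix $t\le T-2$.

Let $\mathcal A$ be generated by all $n$ episodes up to and including their pairs at time step $t+1$. The weights of time steps $t$ and $t+1$ are $\mathcal A$-measurable, and so is the part of $\mathcal E$ used below. Given $\mathcal A$, the variables $\eta_{t+1,j}$ are independent, centred and bounded. Define $\xi:=S^h_{t+1}[\eta_{t+1}]$ and, for $x\in\mathcal X_{t+1}$,

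$$\Delta(x):=\max_{u\in\mathcal U}\big(Q^*_{t+1}(x,u)+\xi(x,u)\big)-V^*_{t+1}(x),\qquad \bar\Delta(x):=\mathbb E[\Delta(x)\mid\mathcal A].$$

By (6), $\xi$ is bounded on $\mathcal Z_{t+1}$ by a constant, and so are $\Delta$ and $\bar\Delta$.

**Passing from a net to the region.** For bounded observations $y$, (3) gives $\|S^h[y]\|_\kappa\lesssim\sqrt n$. Hence $S^h[y]$ changes by $O(1/n)$ over a distance $n^{-6}$. It is therefore enough to prove uniform bounds on an $n^{-6}$-net, which has polynomially many points.

**Lemma 6 (Bias of the maximum).** *Almost surely, uniformly in $x\in\mathcal X_{t+1}$, we have $\bar\Delta(x)=o(h^\nu)$ if $\nu>q$, and $\bar\Delta(x)/\varepsilon_n\to\gamma\,s_{t+1}(x,u^*_{t+1}(x))$ if $\nu<q$.*

Lemma 6 supplies the threshold and the constant $\gamma$ of Theorem 3.

*Proof.* Condition on $\mathcal A$, write $u^*:=u^*_{t+1}(x)$, and let $w$ be the weights of time step $t+1$. By (2), (5) and Lemma 1, for $z,z'\in\mathcal Z_{t+1}$,

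$$\|w(z)\|_2\lesssim h^\nu,\qquad \|w(z)-w(z')\|_2\lesssim\|k_z-k_{z'}\|_\Lambda\lesssim h^\nu(|z-z'|/h)^{1/4}.$$

Hoeffding's inequality on the net shows that, with conditional probability at least $1-n^{-2}$,

$$|\xi(z)|\lesssim\varepsilon_n,\qquad |\xi(z)-\xi(z')|\lesssim\varepsilon_n(|z-z'|/h)^{1/4}+1/n\qquad\text{on }\mathcal Z_{t+1}. \tag{12}$$

The complement of this event changes the expectations below by $O(n^{-2})$. On the event, the growth condition places the maximiser in $\Delta(x)$ within distance $r_n:=C\varepsilon_n^{1/q}$ of $u^*$.

*The case $\nu>q$.* By (12), $0\le\Delta(x)-\xi(x,u^*)\lesssim\varepsilon_n(r_n/h)^{1/4}+1/n$. The ratio $r_n/h$ decays polynomially, so this bound is $o(h^\nu)$. The claim follows because $\xi(x,u^*)$ is centred.

*The case $\nu<q$, upper bound.* Write $\varsigma:=s_{t+1}(x,u^*)$. Cover the inputs within distance $r_n$ of $u^*$ by a net of $N$ inputs at resolution $h/\log n$. Then

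$$\log N=(1+o(1))\,d_u(1-\nu/q)\log(1/h)=(1+o(1))\,\tfrac12\gamma^2\log n. \tag{13}$$

By (12), $\Delta(x)$ is at most the maximum of $\xi(x,\cdot)$ over the net plus $o(\varepsilon_n)$. By Lemma 5, each variable in this maximum has variance $h^{2\nu}(\varsigma^2+o(1))$. By (6), its summands are bounded by $\delta_n\lesssim h^{2\nu}+h^m$.

The expected maximum of $N$ sums of independent centred terms, with variances at most $v$ and terms bounded by $\delta$, is at most $\sqrt{2v\log N}+\delta\log N$ (Boucheron et al., 2013, Corollary 2.6). This gives $\bar\Delta(x)\le(\gamma\varsigma+o(1))\varepsilon_n$.

*The case $\nu<q$, lower bound.* Since $\mathcal U$ is a box, it contains $N$ inputs $u_1,\dots,u_N$ within distance $h^{\nu/q}$ of $u^*$ and at mutual distance at least $h\log n$, with $N$ again satisfying (13). By the growth condition, $\Delta(x)\ge\max_j\xi(x,u_j)-c_2h^\nu$.

The variables $h^{-\nu}\xi(x,u_j)$ have variances $\varsigma^2+o(1)$. Every visited pair is at distance at least $\frac12h\log n$ from one of any two of the points $(x,u_j)$. By (6), the covariances are therefore $o(1)$ uniformly.

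Consider a centred Gaussian vector with the same covariance matrix. Compare it with independent Gaussian variables by the Sudakov–Fernique inequality, and apply Gaussian concentration. Its maximum is then at least $(1-o(1))\varsigma\sqrt{2\log N}$ with probability tending to one.

We transfer this bound with the following case of Chernozhukov et al. (2017, Proposition 2.1). Let a sum of $n$ independent centred vectors in $\mathbb R^N$ have entries of its summands bounded by $\delta$, and coordinate variances between two positive constants. Then its probability of any rectangle differs from the Gaussian one by $O((\delta^2\log^7(Nn))^{1/6})$. Here $\delta=\delta_n/h^\nu$ decays polynomially. Hence $\max_j\xi(x,u_j)\ge(\gamma\varsigma-o(1))\varepsilon_n$ with conditional probability tending to one.

On the complementary event the maximum is at least $\xi(x,u_1)$, whose absolute mean is $O(h^\nu)$. So $\bar\Delta(x)\ge(\gamma\varsigma-o(1))\varepsilon_n$. All of the estimates are uniform in $x$. ∎

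**Lemma 7 (Only the bias is passed on).** *Almost surely, with the local weights of time step $t$,*

$$\sup_{z\in\mathcal Z_t}\Big|\sum_i\tilde w_i(z)\,(\Delta-\bar\Delta)(x_{t+1,i})\Big|=o(h^\nu).$$

Lemma 7 handles the reuse of the same episodes at consecutive time steps.

*Proof.* Condition on $\mathcal A$ and fix $z$. Let $F_\pm:=\sum_i(\tilde w_i(z))_\pm\,\Delta(x_{t+1,i})$, where the subscripts denote positive and negative parts. Each $F_\pm$ is a convex function of the vector $\eta_{t+1}$, because $\Delta(x)$ is a maximum of affine functions of it.

Changing this vector by $y$ changes $\xi$ by $S^h_{t+1}[y]$, whose posterior norm is $\lesssim\|y\|_2$ by (3). By Lemma 4, $F_\pm$ is therefore Lipschitz in the Euclidean norm with constant $\lesssim h^{\nu+\vartheta/2}$.

A convex 1-Lipschitz function of independent variables in $[-T,T]$ deviates from its mean by more than $r$ with probability at most $C\exp(-r^2/(CT^2))$, for a universal constant $C$ (Talagrand, 1996). With conditional probability at least $1-n^{-2}$, the sum in the lemma is thus $\lesssim h^{\nu+\vartheta/2}\sqrt{\log n}$ on an $n^{-6}$-net of $\mathcal Z_t$.

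By (6), this sum differs by $O(h^m)$ from the posterior mean of the bounded observations $(\Delta-\bar\Delta)(x_{t+1,i})\,\mathbf 1\{z_{t,i}\in O_t\}$. The bound therefore extends to $\mathcal Z_t$, and the Borel–Cantelli lemma completes the proof. ∎

**Proof of Theorem 3.** Let $D_t:=\mu_t-\mu^\circ_t$, so that $D_{T-1}=0$. We argue by backward induction, and all limits hold almost surely. By Lemmas 3 and 5, uniformly on $\mathcal Z_{t+1}$,

$$\mu_{t+1}=Q^*_{t+1}+\xi+D_{t+1}+o(h^\nu),\qquad \xi=O(\varepsilon_n). \tag{14}$$

The oracle targets of time step $t+1$ lie in $[0,T-t-1]$ and have positive variance. By compactness, $Q^*_{t+1}$ therefore stays away from the ends of this interval on $\mathcal Z_{t+1}$. So once $D_{t+1}\to0$ uniformly, the clipping is eventually inactive on $\mathcal X_{t+1}$. By (6),

$$D_t(z)=\sum_i\tilde w_i(z)\,(V_{t+1}-V^*_{t+1})(x_{t+1,i})+O(h^m). \tag{15}$$

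*Part (a).* Suppose that $D_{t+1}=o(h^\nu)$ uniformly. Then (14) gives $V_{t+1}-V^*_{t+1}=\Delta+o(h^\nu)$ on $\mathcal X_{t+1}$. By (15), (6) and Lemmas 6 and 7, $D_t=o(h^\nu)$ uniformly. The limit law follows from that of the oracle.

*Part (b).* Suppose that $D_{t+1}/\varepsilon_n\to\beta_{t+1}$ uniformly, with $\beta_{t+1}$ continuous. By (14) and the growth condition, the maximisers of both $\mu_{t+1}(x,\cdot)$ and $(Q^*_{t+1}+\xi)(x,\cdot)$ tend to $u^*_{t+1}(x)$ uniformly in $x$. Hence

$$V_{t+1}(x)-V^*_{t+1}(x)=\Delta(x)+\varepsilon_n\beta_{t+1}(x,u^*_{t+1}(x))+o(\varepsilon_n).$$

Let $\phi(x):=(\gamma s_{t+1}+\beta_{t+1})(x,u^*_{t+1}(x))$, which is deterministic and continuous. By (15), (6) and Lemmas 6 and 7,

$$D_t(z)/\varepsilon_n=\sum_i\tilde w_i(z)\,\phi(x_{t+1,i})+o(1)$$

uniformly on $\mathcal Z_t$. Apply Lemma 3 to the noise $(\phi(x_{t+1,i})-P_t\phi(z_{t,i}))\,\mathbf 1\{z_{t,i}\in O_t\}$. It lets us replace $\phi(x_{t+1,i})$ by $P_t\phi(z_{t,i})$ in this sum.

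The function $P_t\phi$ is continuous by Assumption 3. By (6) and Lemma 5, the weights are absolutely summable, concentrate at $z$ and sum to $1+o(1)$. So $D_t/\varepsilon_n\to P_t\phi$ uniformly. Unrolling this recursion identifies $P_t\phi$ with $\beta_t$, which completes the induction.

Finally, $\beta_t(z)>0$ for $t\le T-2$, whereas $(\mu^\circ_t(z)-Q^*_t(z))/\sigma_t(z)$ is bounded in probability. Hence $(\mu_t(z)-Q^*_t(z))/\sigma_t(z)\to+\infty$ in probability, and the coverage tends to zero. ∎
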